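# Local Growth of Rectangular Tilings Stops at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectangular tiling process grows an arbitrary rectangular partitioning of a matrix by a local rule, and its law is preserved under restriction to sub-matrices. This paper determines when such a process exists for arrays with $d$ axes. Let $p_i$ be the probability that neighbors along axis $i$ share a block. We prove that a stationary projective Markov process supporting all rectangular partitionings exists if and only if $d\le 2$, or $d=3$ and $p_i+p_j<1$ for all $i\ne j$. The three-dimensional process comes from a Yang–Baxter equation. It has a closed-form likelihood, a linear-time sampler and geometric block sides. We also classify the fully symmetric processes in every dimension $d\ge3$, and extend the symmetric solution to convex partitionings built on any simple arrangement of planes.

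## 1. Introduction

Many relations involve more than two kinds of objects, such as users, items and contexts, and are stored as multiway arrays. A block model explains such an array by dividing it into homogeneous boxes. A Bayesian nonparametric block model needs a prior on these divisions that is *projective*: restricting a sample to a smaller array must give a sample of the smaller model.

Rectangular partitionings fall into three classes (Muthukrishnan et al., 1999), and the available priors differ among them.

- *Regular grid*: the infinite relational model (Kemp et al., 2006) allows any number of axes.
- *Hierarchical*: so does the Mondrian process (Roy & Teh, 2009).
- *Arbitrary*: the rectangular tiling process (RTP) of Nakano et al. (2014) and the Baxter permutation process (Nakano et al., 2020) are defined for matrices.

The core of RTP is a *local growth algorithm*, which assigns each entry to a block by inspecting a $2\times2$ neighborhood. Locality and projectivity together give an exact likelihood on every finite array.

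Probability theory has several planar models with these two properties. They include the unilateral fields of Pickard (1980), the polygonal Markov fields of Arak & Surgailis (1989) and Arak et al. (1993), and their discrete versions on line arrangements (van Lieshout, 2012). Three dimensions have proved harder. Schreiber (2005) constructed a polyhedral Markov field but could not construct a projective version of it. To our knowledge, no projective Markov model of arbitrary partitionings was known for three or more axes.

Our goal is to decide when one exists. The main result (Theorem 3.3) gives a complete answer: always for two axes, exactly below a sharp threshold for three, and never for four or more. The negative part assumes no symmetry and no particular sampling algorithm.

## 2. Preliminaries

**Notations:** An *array* is a finite box in $\mathbb Z^d$. A *bond* is a pair of neighboring entries. It is *open* if they share a block and *closed* otherwise. The restriction of a partitioning $T$ to an array $W$ is $T_W$. A *unit cube* is a translate of $\{0,1\}^D$, where $D$ is a nonempty set of axes. Thus bonds and unit squares are unit cubes. A *domino* is a block of two entries.

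**Lemma 2.1** *A bond configuration comes from a rectangular partitioning if and only if it obeys the **square rule**: whenever two adjacent bonds of a unit square are open, all four are open.*

### 2.1. Markov tiling processes (used in Sec. 3)

**Sketch:** We require that a layer of any array carries all the dependence between its two sides.

A *tiling process* is a translation-invariant projective family $(P_W)$ of laws on rectangular partitionings. By Kolmogorov's theorem it defines a stationary random partitioning of $\mathbb Z^d$. We assume that a bond along axis $i$ is open with probability $p_i\in(0,1)$, and put $q_i=1-p_i$. The process has *full support* if every rectangular partitioning of every array has positive probability.

Let $H=W\cap\{x_i=t\}$, $W^-=W\cap\{x_i\le t\}$ and $W^+=W\cap\{x_i\ge t\}$. The process is *Markov* if $T_{W^-}$ and $T_{W^+}$ are always conditionally independent given $T_H$:
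$$P_W(T)\,P_H(T_H)=P_{W^-}(T_{W^-})\,P_{W^+}(T_{W^+}).\tag{1}$$
A Markov tiling process is therefore determined by its laws on unit cubes.

For $v\in W$, let $Q(v)$ be the largest unit cube in $W$ whose highest vertex is $v$. A *local growth algorithm* visits the entries in lexicographic order and draws the bonds of $Q(v)$ at $v$ given the other bonds of $Q(v)$. Every tiling process generated in this way is Markov, because $W^+$ is grown from $H$ without consulting the rest of $W^-$.

**Lemma 2.2** *In a Markov tiling process, the unit square with axes $i,j$ has the following law for some $s_{ij},s_{ji}\in[0,1]$.*

| Partitioning | Probability |
|---|---|
| one block | $p_ip_j$ |
| two dominoes along axis $i$ | $p_iq_js_{ij}$ |
| a given domino along axis $i$, and two singletons | $p_iq_j(1-s_{ij})$ |
| four singletons | $q_iq_j-p_iq_j(1-s_{ij})-p_jq_i(1-s_{ji})$ |

*The same formulas hold with $i$ and $j$ exchanged. Adjacent bonds are independent.*

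The rule of Nakano et al. (2014) has $s_{12}=p$ and $s_{21}=p/(1-p+p^2)$, or the reverse, according to its direction of growth.

### 2.2. Corner property (used in Secs. 3 and 4)

**Sketch:** A product of local weights is projective if entries can be summed out one corner at a time. This is Pickard's (1980) mechanism, written in the product form of Kikuchi (1951).

Suppose that each unit cube $Q$ carries a positive law $\mu_Q$ on its partitionings, invariant under translation. Define factors $g_Q$ recursively by $\mu_Q=\prod_{G\subseteq Q}g_G$, and put
$$P_W(T)=\prod_{G\subseteq W}g_G(T_G).\tag{2}$$
Both products run over unit cubes $G$.

We say that $\mu_Q$ has the *corner property* at a vertex $v$ if the following holds. For every configuration $\eta$ of the bonds not containing $v$ that obeys the square rule, the marginal probability of $\eta$ is $\prod_{G\not\ni v}g_G(\eta)$.

For a square, this says that the two bonds opposite $v$ are independent, with their prescribed laws. For a three-dimensional cube, the required marginal is
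$$K_v(\eta)=\frac{\mu_{F_1}(\eta)\,\mu_{F_2}(\eta)\,\mu_{F_3}(\eta)}{\mu_{b_1}(\eta)\,\mu_{b_2}(\eta)\,\mu_{b_3}(\eta)},\tag{3}$$
where the $F_i$ and $b_i$ are the squares and bonds at the vertex opposite $v$.

**Proposition 2.3** *If every $\mu_Q$ has the corner property at its highest and lowest vertices, then (2) is a Markov tiling process with full support. It is generated by a local growth algorithm.*

## 3. Rectangular tiling process beyond matrices

Sec. 3.1 constructs a law on the $2\times2\times2$ array, and Sec. 3.2 extends it to arrays of any size. Sec. 3.3 shows that its range of parameters is optimal and that a fourth axis is impossible. Sec. 3.4 removes the direction of growth. All proofs are in the supplementary material after the references.

### 3.1. Local growth algorithm for the (2×2×2)-array

**Strategy:** We fill three faces of the cube from one corner and the other three from the opposite corner. The halves can be glued if their common boundary has the same law in both.

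Assume $p_i+p_j<1$ for $i\ne j$, and choose
$$s_{ij}=p_i\qquad(i\ne j).\tag{4}$$
Four singletons then have probability $q_iq_j(1-p_i-p_j)>0$. The resulting planar rule is simple. Unless its assignment is forced, the last entry of a square joins its neighbor along axis $i$ with probability $p_i$, for each $i$ that the square rule allows. Otherwise it starts a new block.

The six bonds of $\{0,1\}^3$ that avoid both $000$ and $111$ form a hexagon.

**Lemma 3.1 (Yang–Baxter equation)** *Under (4), the laws $K_{111}$ and $K_{000}$ have the same marginal $\lambda$ on the hexagon.*

We can therefore define
$$\mu=K_{111}K_{000}/\lambda.\tag{5}$$
Every face contains $000$ or $111$, so $\mu$ is positive exactly on the rectangular partitionings. It has the corner property at both of these vertices.

Coupling the two sides of a Yang–Baxter equation is the bijectivization idea of Bufetov & Petrov (2019). Constant two-state solutions of the equation were classified by Hietarinta (1992), so for equal $p_i$ we do not claim a new algebraic solution. What is new is that a solution governs rectangular partitionings, and that it is forced.

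### 3.2. Repeated local growth for arrays of any size

**Strategy:** We apply Proposition 2.3 to (4) and (5).

**Algorithm 1** REPEATED LOCAL GROWTH

- **Input:** An array $W\subset\mathbb Z^3$.
- Start with the lowest entry as a singleton.
- Visit the other entries $v$ in lexicographic order. Draw the bonds of $Q(v)$ at $v$ from $\mu_{Q(v)}$, conditioned on the remaining bonds of $Q(v)$.
- **Output:** A rectangular partitioning of $W$.

**Theorem 3.2** *If $p_i+p_j<1$ for $i\ne j$, Algorithm 1 generates a Markov tiling process on $\mathbb Z^3$ with full support and likelihood (2). Given that an entry is the lowest corner of its block, the three side lengths of that block are independent. The side along axis $i$ equals $k$ with probability $p_i^{k-1}q_i$.*

### 3.3. Limits of local growth

**Strategy:** The logarithm of the probability of a large flat block is proportional to its perimeter. It is therefore too likely to bias its surroundings over its whole area. With three axes this forces (4), and with four it leads to a contradiction.

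**Theorem 3.3 (Main theorem)** *Let $p_1,\dots,p_d\in(0,1)$. A Markov tiling process on $\mathbb Z^d$ with these parameters and full support exists if and only if*
$$d\le2,\qquad\text{or}\qquad d=3\ \text{ and }\ p_i+p_j<1\ \text{ for all } i\ne j.$$
*Whenever one exists, one can be generated by a local growth algorithm. For $d=3$, every such process satisfies (4).*

Thus the planar sections of a three-dimensional process are uniquely determined. In particular, the original growth rule of RTP is not a section of any three-dimensional Markov tiling process with full support.

### 3.4. Removing the direction of growth

**Strategy:** We require the corner property at all eight vertices. These are linear equations, and we solve them completely.

Call a process *symmetric* if it is invariant under reflections and permutations of the axes. Let $p_i=p$, and put
$$q=1-p,\qquad r=1-2p,\qquad w=p^2q^3r.$$
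Table 1 assigns weights to the 154 partitionings of the cube. It has two free parameters $a$ and $b$. A *plate* is a $2\times2\times1$ block, and unlisted blocks are singletons.

**Table 1.** Probability of each individual partitioning. The last column is the example $p=1/3$, in units of $1/729$.

| Blocks | Count | Probability | Example |
|---|---|---|---|
| whole cube | 1 | $p^3$ | 27 |
| two plates | 3 | $p^4q$ | 6 |
| plate and two dominoes | 12 | $p^4q^2$ | 4 |
| plate and one domino | 24 | $p^3q^3$ | 8 |
| plate | 6 | $w$ | 8 |
| four parallel dominoes | 3 | $m_4=p^3q^2r-a$ | 2 |
| two perpendicular pairs (type 2+2) | 6 | $m_{22}=p^3q^3-b$ | 4 |
| three parallel dominoes | 12 | $a$ | 2 |
| two parallel, one perpendicular (type 2+1) | 24 | $b$ | 4 |
| three mutually skew dominoes | 8 | $m_{111}=p^3q^3$ | 8 |
| two dominoes in one face | 12 | $m_{\rm side}=w-a-b$ | 2 |
| two opposite dominoes | 6 | $m_{\rm opp}=w-a$ | 6 |
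| two skew dominoes | 24 | $m_{\rm skew}=w-b$ | 4 |
| one domino | 12 | $m_1=pq^3r^2-2w+a+2b$ | 2 |
| singletons only | 1 | $m_0=q^3r^3-3m_1$ | 2 |

**Theorem 3.4** *For every $p<1/2$, some choice of $a,b$ makes Table 1 positive. Together with (4), it has the corner property at every vertex. The resulting process is symmetric, has all the properties in Theorem 3.2, and has the same law whichever corner it is grown from.*

Under reflection invariance, the bound of three axes persists without any assumption on the support.

**Theorem 3.5** *Consider a reflection-invariant Markov tiling process on $\mathbb Z^d$.*

1. *The axes can be divided into ordered groups of size at most three such that, almost surely, bonds along an axis in one group are constant along all axes in later groups. Samples are thus successive subdivisions, each involving at most three axes.*
2. *Suppose that $d\ge3$ and the process is symmetric. Then either its samples are regular grids, or $d=3$, $p\le1/2$ and its cube law is Table 1. For $p\le1/2$, every nonnegative instance of Table 1 comes from exactly one such process.*

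## 4. Application: relational data analysis

### 4.1. Three-way relational model

**Strategy:** As in Nakano et al. (2014), we apply the tiling process to a random grid of pre-clusters.

Cut each axis of $[0,1]^3$ by an independent Poisson process of rate $\kappa$, and run Algorithm 1 on the resulting cells. Give each object a uniform coordinate on its axis, and draw each observation from a parameter attached to its block. This yields a separately exchangeable three-way array whose prior charges every combinatorial type of rectangular partitioning.

The threshold on $p$ limits only the number of pre-clusters per block. Block boundaries along a line form a Poisson process of rate $\kappa q$, so blocks can have any mean length.

### 4.2. Oblique cuts

**Strategy:** Table 1 does not distinguish axes or orientations, so it can be used wherever three planes meet.

A locally finite arrangement of planes is *simple* if planes through a common point have linearly independent normals. Regard its chambers as entries. Its two-dimensional faces, edges and vertices then define bonds, squares and cubes. For a bounded open convex window $W$, take the product (2) over those that meet $W$, using (4) and a positive instance of Table 1.

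**Theorem 4.1** *For every simple arrangement in $\mathbb R^3$, this product is a probability law. It is positive exactly on the partitionings of $W$ into convex unions of chambers, and it is projective under restriction to convex sub-windows. If $N(W)$ planes meet $W$, then $W$ lies in one block with probability $p^{N(W)}$.*

For an isotropic Poisson plane process, this gives an isotropic random convex tessellation of space. The cell containing the origin has the same law as in the Poisson plane tessellation with $q$ times the intensity. Indeed, both cells contain a convex window $W\ni0$ with probability $\exp(-q\,\mathbb E N(W))$.

## 5. Discussion

Arbitrary partitionings, projectivity and the Markov property are compatible in exactly the cases of Theorem 3.3. A stationary prior for arbitrary partitionings of four-way arrays must therefore use latent variables or dependence beyond a single layer.

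Our Markov property concerns the visible partitioning. The negative results say nothing against mixtures, such as the final Mondrian-conditioned RTP. Likewise, the Poisson model of Sec. 4.2 has a local likelihood given its planes, and we do not claim that it solves Schreiber's continuum problem. A natural next question is how the threshold changes when the separating layer may have a fixed larger thickness.

---

# Supplementary material

## A. Proofs for Section 2

**Proof of Lemma 2.1.** This is an instance of the classical principle that local convexity implies convexity. We prove it for any simple hyperplane arrangement in a convex window. The lattice case uses the hyperplanes $x_i\in\mathbb Z+\frac12$, for which convex unions of chambers are boxes.

A convex block containing three of the four chambers around a face of codimension two contains the fourth. This gives the square rule.

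Conversely, assume the square rule. For points of a countable dense set in general position, write $x\sim y$ if the segment $xy$ crosses only facets whose bonds are open. We show that $\sim$ is transitive.

Suppose that $x\sim y\sim z$ but $x\not\sim z$. The facets with closed bonds cut the triangle $xyz$ in a compact union of segments. This union enters the interior and avoids $xy$ and $yz$. Minimize over it a generic linear function that is nearly constant on $xz$ and smaller at $y$. The minimum is at an interior crossing of two lines. The two descending rays there are adjacent and correspond to open bonds. By the square rule all four bonds are open, a contradiction.

The classes of $\sim$ are therefore the connected components of open bonds. Each component is convex and contains no closed bond. ∎

**Proof of Lemma 2.2.** Consecutive collinear bonds $e,e'$ are independent by (1), since a single entry has only one partitioning. In a $3\times2$ array, they are also conditionally independent given the perpendicular bond $u$ at their common entry. As $u$ is binary,
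$$0=\operatorname{Cov}(e,e')=\operatorname{Cov}(e,u)\operatorname{Cov}(e',u)/\operatorname{Var}(u).$$
By the square rule and stationarity, both covariances on the right equal $P(\text{the square is one block})-p_ip_j$. Hence they vanish. The table now follows from the four bond marginals. ∎

**Proof of Proposition 2.3.** Remove the highest layer of $W$ along any axis, one entry at a time in decreasing lexicographic order. When $v$ is removed, the remaining unit cubes containing it are the faces of $Q(v)$ that contain it. By the corner property, the product of their factors sums to one over the bonds at $v$. So removing the layer leaves (2) for the smaller array. The lowest layer is removed in the same way.

This proves projectivity, and reduction to one entry gives total mass one. Every unit cube of $W$ lies in $W^-$ or $W^+$, and it lies in both exactly when it lies in $H$. This gives (1). Finally, the product of factors attached to $v$ is the conditional law of its bonds under $\mu_{Q(v)}$, which gives the growth algorithm. ∎

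## B. Proofs for Sections 3.1 and 3.2

**Proof of Lemma 3.1.** Under $K_{111}$, the bond indicators $\varepsilon_1,\varepsilon_2,\varepsilon_3$ at $000$ are independent. Given them, the three faces at $000$ are independent.

Write $[ij]$ for the hexagon bond from $e_i$ to $e_i+e_j$. It has direction $j$. By (4):

- If $\varepsilon_i=1$, then $[ij]$ has the same state as $\varepsilon_j$.
- If $\varepsilon_i=0$, then $[ij]$ is open with probability $p_j$, whatever $\varepsilon_j$ is.
- The bonds $[ij]$ and $[ji]$ are both open exactly when $\varepsilon_i=\varepsilon_j=1$.

Central inversion exchanges $K_{111}$ with $K_{000}$, and $[ij]$ with $[kj]$, where $\{i,j,k\}=\{1,2,3\}$. For a set $S$ of hexagon bonds, let $f(S)$ be the probability that all are open. It suffices to show that $f$ is invariant under inversion.

Suppose first that $S$ contains two adjacent bonds. For suitable indices, it contains $N=\{[ij],[ji]\}$ or its image $N'=\{[ki],[kj]\}$. If $S$ also contains a bond of direction $k$, the three rules force every $\varepsilon$ to be one, so $f(S)=p_1p_2p_3$. Otherwise $S\subseteq N\cup N'$. Given $\varepsilon_k=0$, these four bonds are independent. Given $\varepsilon_k=1$, either pair is open exactly when $\varepsilon_i=\varepsilon_j=1$. Thus
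$$f(S)=p_1p_2p_3+q_k\prod_{e\in S}p_{\operatorname{dir}(e)}.$$
Both expressions are invariant.

The nonempty sets without adjacent bonds are of four kinds.

- For one bond, $f(\{[ij]\})=p_j$.
- An opposite pair is mapped to itself.
- For $\{[ij],[jk]\}$, the value is $p_jp_k$. Their faces are independent given $\varepsilon_j$, and $[jk]$ is independent of $\varepsilon_j$.
- A cycle $\{[ij],[jk],[ki]\}$ can be open only if all three $\varepsilon$ agree. Its value is $p_1p_2p_3(1+q_1q_2q_3)$.

Each value is invariant. ∎

**Proof of Theorem 3.2.** Apply Proposition 2.3. An array lies in one block exactly when the bonds on the three edges at its lowest corner are open. Algorithm 1 draws these bonds independently. An array with $k_i$ bonds along axis $i$ therefore lies in one block with probability $\prod_i p_i^{k_i}$.

It follows that the six distances from an entry to the faces of its block are independent geometric variables. Condition the three backward distances to be zero. ∎

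## C. Proof of Theorem 3.3

For $d=1$, use independent bonds. For $d=2$, take $s_{12},s_{21}<1$ close to one in Lemma 2.2 and apply Proposition 2.3. Theorem 3.2 gives the remaining existence statement.

For necessity, let $P$ be a Markov tiling process with full support, and let $d\ge3$.

### C.1. Flat blocks cannot bias their surroundings

The following argument adapts the relative entropy method of Holley (1971).

Write $\mathbb Z^d=\mathbb Z^2\times\mathbb Z^{d-2}$. Fix an array $S\subset\mathbb Z^{d-2}$ and pairwise disjoint sub-arrays $B_1,\dots,B_h,S'$. Let $A_{k,l}$ be the event that every $[0,k]\times[0,l]\times B_i$ is a block of the partitioning of $[0,k]\times[0,l]\times S$.

We write $\asymp$ for equality up to positive constant factors that do not depend on $k$ or on the configuration.

**Lemma C.1** *Suppose that $P(A_{k,l})\ge c^lP(A_{k,0})$ for some $c>0$ and all $k,l$. Fix $l_0\ge0$. Then, for partitionings $\rho$ of $[0,k]\times[0,l_0]\times S'$,*
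$$u(\rho):=\frac{P(A_{k,l_0}\mid\rho)}{P(A_{k,l_0})}\asymp1.$$

*Proof.* Stack disjoint consecutive copies of this array along axis 2, and call their partitionings *rows* $\rho_0,\rho_1,\dots$. A *pair* is the partitioning of two consecutive copies, including the bonds between them. Put
$$Z_k=\mathbb E\sqrt{u(\rho_0)u(\rho_1)}.$$

*Step 1: $Z_k$ does not decay exponentially.* Use $n+1$ rows, so that $l=(n+1)(l_0+1)-1$. Let $\nu$ be the law on $[0,k]\times[0,l]\times S'$ given $A_{k,l}$.

Full support and (1) give $P(A_{k,0})\ge e^{-O(k+1)}$. Hence the relative entropy satisfies $D(\nu\|P)=O(k+n)$. The event $A_{k,l}$ implies the translate of $A_{k,l_0}$ at each row, so
$$\nu(\rho_t=\rho)\le e^{O(n)}u(\rho)P(\rho).$$

Let $D_t$ and $D_{t,t+1}$ be the relative entropies of the row and pair marginals. The last bound gives $D_t\le\mathbb E_\nu\log u(\rho_t)+O(n)$. By (1) and subadditivity of entropy,
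$$D(\nu\|P)\ge\sum_{t=0}^{n-1}D_{t,t+1}-\sum_{t=1}^{n-1}D_t\ge\sum_{t=0}^{n-1}\Big(D_{t,t+1}-\tfrac12D_t-\tfrac12D_{t+1}\Big).$$
Jensen's inequality gives
$$D_{t,t+1}-\mathbb E_\nu\log\sqrt{u(\rho_t)u(\rho_{t+1})}\ge-\log Z_k.$$
Thus $-\log Z_k\le O(k/n+n)$. Taking $n=\lceil\sqrt k\rceil$ yields
$$Z_k\ge e^{-O(\sqrt k)}.\tag{6}$$

*Step 2: $u$ is bounded above and below.* Consider the probability laws $\omega_0=u(\rho_0)P$ and $\omega_1=u(\rho_1)P$ on pairs. Their Hellinger affinity is $\sum\sqrt{\omega_0\omega_1}=Z_k$.

The law $\omega_0$ is a marginal of the normalized weights
$$\mathbf 1_{A_{k,l_0}}(\widehat\rho)\,P(\widehat\rho)\,P(\text{pair})/P(\rho_0),$$
where $\widehat\rho$ extends $\rho_0$ from $S'$ to $S$. By (1), these weights factor into identical steps along axis 1, with finitely many cross-sectional states. Any state can follow any other: close all bonds along axis 1 except those in the prescribed blocks. The transfer matrix is therefore positive.

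By the Perron–Frobenius theorem, the normalized weights are within constant factors of the path probabilities of a stationary ergodic finite Markov chain. Hence $\omega_0\asymp\Omega_0^{(k)}$, the $k$-step marginal of a stationary ergodic process $\Omega_0$ that is a function of this chain. Define $\Omega_1$ likewise.

For either process, the probability of two consecutive words is at most a constant times the product of their probabilities. The affinities $Z'_k\asymp Z_k$ of the two marginals therefore satisfy $Z'_{k+k'}\le CZ'_kZ'_{k'}$.

If $\Omega_0\ne\Omega_1$, ergodicity makes them mutually singular. Then $Z'_k\to0$, and submultiplicativity makes the decay exponential. This contradicts (6). So $\Omega_0=\Omega_1$, and $u(\rho_0)\asymp u(\rho_1)$ for every pair of positive probability.

Any two rows form such a pair when the bonds between them are closed. Since $\mathbb Eu=1$, it follows that $u\asymp1$. ∎

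### C.2. The threshold in three dimensions

For an array $R$ with $k_i$ bonds along axis $i$, put $\pi(R)=\prod_ip_i^{k_i}$.

**Lemma C.2** *Let $R$ have dimension at most three and thickness one along axis $j$. Let $R'=R\pm e_j$. Then*
$$P(R\text{ is a block of }T_{R\cup R'},\ T_{R'}=\sigma)=q_j\,\pi(R)\,P(T_{R'}=\sigma).\tag{7}$$

By (1), this block event is then independent of the entire partitioning of any array that prolongs $R'$ away from $R$ along axis $j$.

*Proof.* Let $\psi_R(\sigma)$ be the left side of (7) divided by the right side. Equation (1) gives $\psi_R=\psi_{R^-}\psi_{R^+}/\psi_H$. For a single entry, $\psi=1$. It suffices to prove $\psi=1$ on unit cubes.

Let $B$ be a single entry or a bond in $\mathbb Z^{d-2}$. We apply Lemma C.1 with $B_1=B$, $S'=B\pm e_j$ and $S=B\cup S'$. Suppose we know that
$$P(V\text{ lies in one block})=\pi(V)\quad\text{for arrays with }\dim V\le2+\dim B.\tag{8}$$
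For $\dim B=0$, this follows from Lemma 2.2 and (1).

Put $R=[0,k]\times[0,l]\times B$. By (1), the probability that $R\cup R'$ lies in one block is geometric in each of $k$ and $l$. By (8), it equals $p_j\pi(R)$ when $k=0$ or $l=0$. So it equals $p_j\pi(R)t^{kl}$ for some $t>0$, and
$$P(A_{k,l})=\pi(R)(1-p_jt^{kl}).$$
Nonnegativity forces $t\le1$. Hence Lemma C.1 applies, and $\psi_R\asymp1$ for fixed $l$.

Take $\dim B=0$ and $l=0$. The all-open and all-closed lines show that $\psi=1$ on bonds.

Next take $l=1$, and assume that $\psi=1$ on unit cubes of dimension below $\dim R$. Then $\psi_R$ is the product of $\psi$ over the $k$ consecutive cubes of $R$. Let $\xi$ be a partitioning of one cube. Obtain $\xi'$ by closing all its bonds along axis 1, and let $\zeta$ be the mirror image of $\xi'$ along that axis.

Both sequences $\xi\zeta\xi\zeta\cdots$ and $\xi'\zeta\xi'\zeta\cdots$ are valid partitionings. Since their products stay bounded above and below,
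$$\psi(\xi)\psi(\zeta)=1=\psi(\xi')\psi(\zeta).$$
Any axis of the cube can serve as axis 1. So closing all bonds does not change $\psi$. For the all-closed configuration the same identity gives $\psi^2=1$. Thus $\psi=1$.

With $\dim B=0$, this proves (7) for squares. Summing over $\sigma$ gives (8) in dimension three. If $d\ge4$, we repeat the argument with $\dim B=1$ and obtain (7) for three-dimensional cubes. ∎

For a bond, (7) says that $s_{ij}=p_i$. Four singletons then have probability $q_iq_j(1-p_i-p_j)$. Full support forces $p_i+p_j<1$.

### C.3. Impossibility in four dimensions

Suppose that $d\ge4$, and restrict the process to four axes. Fix $m\ge2$ and take $S=[0,m]\times\{0,1\}$ along axes 3 and 4. Call $x_4=1$ the *upper level* and $x_4=0$ the *lower level*.

*Step 1: one or two flat blocks.* Put $R=[0,k]\times[0,l]$. For nonempty $\Lambda\subseteq\{0,m\}$, let $A^\Lambda_{k,l}$ be the event that $R\times\{(t,1)\}$ is a block for each $t\in\Lambda$.

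The indicator for one $t$ is a difference of two indicators. The first says that this set is a block within the upper level. The second says that the whole end layer $R\times\{t\}\times\{0,1\}$ is a block. Expanding the product and applying Lemma C.2 to each term gives
$$P(A^\Lambda_{k,l})=(q_3q_4p_1^kp_2^l)^{|\Lambda|}.$$
Lemma C.1, with $S'$ the lower level, now gives
$$P(A^\Lambda_{k,0}\mid\text{lower level}=\rho)\asymp P(A^\Lambda_{k,0}).\tag{9}$$
The constants may depend on $m$. From here on, only axes 1, 3 and 4 are used.

*Step 2: the effect of one wall.* In the tube $\{0,1\}\times[0,m]\times\{0,1\}$, let $E$ be the event that both lower lines along axis 3 are blocks.

By Lemma C.2, they are blocks within the lower level with probability $q_1p_3^{2m}$. Requiring a specified one of them to extend upward multiplies this by $p_4$, and requiring both multiplies it by $p_4^2$. Inclusion–exclusion gives
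$$P(E)=q_1q_4^2p_3^{2m}.$$

For a partitioning $\sigma$ of the upper level of the tube, define
$$\Phi(\sigma)=\frac{P(E\mid\sigma)}{q_1q_4p_3^{2m}}.$$
Let $U_\Lambda$ be the event that the upper bond at $x_3=t$ is a domino of $\sigma$ for each $t\in\Lambda$. Lemma C.2 gives $P(U_\Lambda)=(p_1q_3)^{|\Lambda|}$. Put $J_\Lambda=\mathbb E[\Phi\mid U_\Lambda]$. The formula for $P(E)$ says that
$$J_\emptyset=q_4.\tag{10}$$

We claim that
$$J_\Lambda=1\qquad(\Lambda\ne\emptyset).\tag{11}$$
In (9), choose $\rho$ to consist of $n+1$ consecutive blocks. Each spans $[0,m]$ along axis 3 and has $L$ bonds along axis 1. There are $n$ tubes between them.

Split the array at the faces of these tubes using (1), and apply (7) to the lower blocks and to those faces. For any upper partitioning $\tau$, this gives
$$P(\rho,\ \tau,\ \text{no open bond between the levels})=q_4P(\rho)P(\tau)\prod_{i=1}^n\Phi(\tau_i),$$
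where $\tau_i$ is the restriction of $\tau$ to the $i$th tube.

Given $\rho$, the event $A^\Lambda_{k,0}$ says two things: no bond joins the levels, and the lines at $x_3\in\Lambda$ are blocks of $\tau$. Conditional on the latter, the rest of $\tau$ has its unconditioned law by Lemma C.2. This is a stationary Markov chain along axis 1 with positive transitions.

As $L\to\infty$, the $\tau_i$ therefore become independent, each with the law of $\sigma$ given $U_\Lambda$. Consequently
$$\frac{P(A^\Lambda_{k,0}\mid\rho)}{P(A^\Lambda_{k,0})}\longrightarrow q_4^{\,1-|\Lambda|}J_\Lambda^{\,n}.$$
By (9), this limit is bounded above and below uniformly in $n$. This proves (11).

*Step 3: the two ends of a long tube.* Put $X_\Lambda=P(E\cap U_\Lambda)$. By the definitions,
$$X_\Lambda=q_1q_4p_3^{2m}(p_1q_3)^{|\Lambda|}J_\Lambda.$$
Equations (10) and (11) give, for every $m\ge2$,
$$\frac{X_\emptyset\,X_{\{0,m\}}}{X_{\{0\}}\,X_{\{m\}}}=q_4<1.\tag{12}$$

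Now apply (1) along axis 3. On $E$, a cross-section of the tube has just two states, according to whether its upper bond is open. Hence
$$X_\Lambda=\alpha_\Lambda^{\top}M^{m-2}\beta_\Lambda$$
for a fixed $2\times2$ matrix $M$. The vector $\alpha_\Lambda$ depends only on whether $0\in\Lambda$, and $\beta_\Lambda$ only on whether $m\in\Lambda$. Full support makes the matrix and the vectors positive.

By the Perron–Frobenius theorem, the normalized powers of $M$ converge to a matrix of rank one. The left side of (12) therefore tends to one as $m\to\infty$. This contradiction proves Theorem 3.3. ∎

## D. Proof of Theorem 3.4

We check (3) at an arbitrary vertex $v$.

The whole cube has the required probability $p^3$. Table 1 gives a plate opposite a square partitioning $\sigma$ the probability $p^2q\,\mu(\sigma)$. If the plate contains $v$, this is exactly (3), and the bonds at $v$ are forced. If it does not, summing over the bonds at $v$ gives $p^2q\,\mu(e)\mu(e')$, where $e,e'$ are the other two bonds of $\sigma$. This is again (3).

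In every remaining case, the open bonds of $\eta$ form a matching. Then $v$ is either a singleton or joins one unmatched neighbor. A face with zero, one or two dominoes has probability $q^2r$, $pq^2$ or $p^2q$, respectively. The denominator of (3) is $q^3$ or $pq^2$, according to whether the vertex opposite $v$ is unmatched or matched. Up to symmetry, the equations are as follows.

| Matching and position of $v$ | Equation |
|---|---|
| empty | $m_0+3m_1=q^3r^3$ |
| one domino, $v$ adjacent to it | $m_1+m_{\rm side}+m_{\rm skew}=pq^3r^2$ |
| one domino, $v$ not adjacent | $m_1+m_{\rm opp}+2m_{\rm skew}=pq^4r$ |
| two in one face | $m_{\rm side}+a+b=w$ |
| two opposite | $m_{\rm opp}+a=w$ |
| two skew, $v$ has one unmatched neighbor | $m_{\rm skew}+b=w$ |
| two skew, $v$ has two unmatched neighbors | $m_{\rm skew}+b+m_{111}=p^2q^4$ |
| three parallel | $a+m_4=p^3q^2r$ |
| type 2+1 | $b+m_{22}=p^3q^3$ |
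| three mutually skew | $m_{111}=p^3q^3$ |

Since $q=p+r$, their general solution is Table 1. Its total mass is one because $K_v$ is a probability law.

For positivity, put $x=r/p>0$, $\alpha=a/w$ and $\beta=b/w$. The conditions are
$$0<\alpha<p/q,\qquad0<\beta<1/x,\qquad\alpha+\beta<1,$$
$$2-x<\alpha+2\beta<2-x+x^2/3.$$
Under the first line, $\alpha+2\beta$ takes every value in $(0,2\min(1,1/x))$. This interval meets the one in the second line, because $2-x<2\min(1,1/x)$ and $2-x+x^2/3>0$.

Proposition 2.3 and the proof of Theorem 3.2 now apply. Formula (2) is symmetric, so the choice of starting corner does not matter. ∎

## E. Proof of Theorem 3.5

*Step 1: gluing facets.* We use reflection positivity (Fröhlich et al., 1978). Let $Q=\{0,1\}^n$ and $F_i=Q\cap\{x_i=0\}$. We claim that $T_{F_j}$ is conditionally independent of $(T_{F_i})_{i<j}$ given $(T_{F_i\cap F_j})_{i<j}$.

Let $f$ be a function of $T_{F_j}$ with conditional mean zero given these intersections. Let $\theta_t$ be reflection in $x_t=0$, and let $Q^t$ be $Q$ doubled by the first $t$ reflections. Define $f_0=f$ and $f_t=f_{t-1}\cdot\theta_tf_{t-1}$ for $1\le t<j$.

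Let $Y$ consist of the bonds of $F_j$ that lie in no earlier facet. By repeated use of (1), the law of $Y$ given all other bonds of $Q^{j-1}\cap\{x_j=0\}$ depends only on the other bonds of $F_j$. The reflected copies of $f$ do not involve $Y$. Hence $\mathbb Ef_{j-1}=0$.

We now prove by downward induction on $t$ that
$$\mathbb E\Big[f_t\prod_{t<i<j}h_i\Big]=0$$
for all functions $h_i$ of the bonds in $Q^t\cap\{x_i=0\}$. Assume it for $t\ge1$, and put $X=f_{t-1}\prod_{t<i<j}h_i$, with each $h_i$ supported in $Q^{t-1}$. For $H=Q^t\cap\{x_t=0\}$, reflection invariance and (1) give
$$0=\mathbb E[X\,\theta_tX]=\mathbb E\big[\mathbb E[X\mid T_H]^2\big].$$
Thus $\mathbb E[Xh_t]=0$ for every function $h_t$ of $T_H$, which is the assertion for $t-1$. The case $t=0$ is the claim.

There are two consequences. First, (3) holds at every vertex of every three-dimensional cube. Second, partitionings of $F_1,\dots,F_n$ that agree on their overlaps and each have positive probability occur together with positive probability.

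*Step 2: ordering the axes.* Write $i\to j$ if $s_{ij}<1$. If $s_{ij}=1$, bonds along axis $i$ are almost surely constant along axis $j$.

Put $\varphi_{ik}(\text{open})=s_{ik}$ and $\varphi_{ik}(\text{closed})=p_i(1-s_{ik})/q_i$. By (3), a plate with axes $i,j$, opposite a square partitioning $\sigma$ along axis $k$, has probability
$$q_k\,\mu(\sigma)\,\varphi_{ik}(e)\,\varphi_{jk}(e').\tag{13}$$
Here $e,e'$ may be the bonds at any corner of $\sigma$.

Suppose that $i\to j\to k$ with distinct indices, and let $\sigma$ have a single domino along axis $i$. Then $\mu(\sigma)>0$ and $\varphi_{jk}(\text{closed})>0$. Comparing two corners in (13) gives $\varphi_{ik}(\text{open})=\varphi_{ik}(\text{closed})$. Hence $s_{ik}=p_i$.

The relation is therefore transitive. Group together axes that point to each other, and order the groups so that no arrow points to a later group. In a group with at least three axes, (4) holds.

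*Step 3: no group has four axes.* Suppose that axes $1,2,3,4$ lie in one group. By (3) and (13), a plate with one or two dominoes has positive probability, and so do three mutually skew dominoes. By (3), each partitioning of type 2+1 and its completion of type 2+2 have positive total probability.

Denote faces of $\{0,1\}^4$ by words, with `*` for a free coordinate. Declare the bonds

`0*11`, `*011`, `11*0`, `110*`

open. By the square rule, they force `**11` and `11**` into one block. That block contains $0011$ and $1100$, so it is the whole cube. We obtain a contradiction by showing that these four bonds can be open while others are closed.

Suppose first that every partitioning of type 2+2 has probability zero. Also open

`10*0`, `0*10`, `010*`, `*001`,

and close all other bonds not containing $1111$. Each $F_i$ has type 2+1, and so has positive probability.

Otherwise, relabel the axes so that the partitioning with dominoes `*000`, `*001`, `010*`, `110*` has positive probability. In addition to the original four bonds, open the square `*0*0` and the bonds `010*`, `*001`. Close all other bonds not containing $1111$. Then $F_1$ has three mutually skew dominoes, $F_2$ has a plate and two dominoes, $F_3$ has the chosen partitioning, and $F_4$ has a plate and one domino.

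In both cases Step 1 gives the configuration positive probability, a contradiction. This proves part 1.

*Step 4: symmetric processes.* All $s_{ij}$ are now equal. If they equal one, samples are regular grids. Otherwise all axes form one group, so $d=3$ and (4) holds. Lemma 2.2 gives $p\le1/2$, and the equations of Section D give Table 1.

Conversely, for $p<1/2$ every nonnegative table is a limit of positive ones, by convexity in $(a,b)$. For $p=1/2$, nonnegativity forces $a=b=0$. This table is a limit of positive tables as $p\uparrow1/2$, because $a,b\le w\to0$. Subsequential limits preserve projectivity, symmetry and (1). Uniqueness follows from (1). ∎

## F. Proof of Theorem 4.1

Section A identifies the support. For projectivity we remove chambers by a sweep, as in the corner peeling of Rubinstein & Rubinstein (2012).

A face meets an open convex window exactly when all chambers around it do. One direction follows from openness. For the other, the convex hull of one point from each surrounding chamber meets the face. So (2) depends only on which chambers meet the window.

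Given $W'\subset W$, we may therefore replace both by generic open polytopes meeting the same respective chambers. It suffices to intersect a generic polytope with one half-space $\{\ell<t\}$ at a time.

Decrease $t$ continuously. By genericity, chambers disappear one at a time. A chamber $C$ disappears at a vertex lying on $j$ planes of the arrangement and $3-j$ boundary planes of the polytope. Just before this, its remaining part is a small tetrahedron at that vertex. The bonds, squares and cubes containing $C$ are then exactly the faces containing $C$ of a single $j$-dimensional cube.

The corner property holds at every vertex, so their factors sum to one over the bonds at $C$. This proves projectivity. Shrinking the window into one chamber gives total mass one.

Finally, follow the all-open configuration through the sweep. A removal with $j=1$ contributes the factor $p$, and its one plane ceases to meet the window. A removal with $j\ge2$ contributes the factor one, because the bonds at $C$ are forced, and all its planes continue to meet the window. The product is $p^{N(W)}$. ∎
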